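# The Fractal Dimension of a Langevin Trajectory Is a Generalization Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractal generalization bounds control the error of a learning algorithm through the dimension of its trajectory, together with an information-theoretic or stability term. They leave open whether the geometry itself determines anything about generalization. We show that, for Langevin dynamics, it does. For an arbitrary smooth potential, the covering numbers of the unordered checkpoints of a stationary run determine its mean squared displacement. This holds up to logarithmic factors and an additive term measuring the contribution of a single direction. We deduce two-sided generalization bounds without information-theoretic terms, in which the fractal dimension $D$ appears as an exponent. For bounded non-convex losses, the generalization error on an example that has been trained on for a time $t$ scales as $t^{2/D}$. For least squares, the same law gives the usual generalization error from any initialization. For linear regression with a log-concave prior, the optimal learning curve has exponent $2/D$, and the corresponding lower bound also holds for nonlinear models.

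## 1. Introduction

Consider a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$, a data distribution $\mu_z$ and a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$. The population and empirical risks are

$$\mathcal R(w):=\int\ell(w,z)\,d\mu_z(z),\qquad \widehat{\mathcal R}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i),$$

and their difference is the generalization error. An optimizer visits only a small, data-dependent set $\mathcal W\subset\mathbb R^d$. Şimşekli et al. (2020) proposed that the fractal dimension of this set governs generalization.

Dupuis, Viallard, Deligiannidis and Şimşekli (2024) unified the resulting bounds through a PAC-Bayesian theory on random sets. Informally, they prove

$$\sup_{w\in\mathcal W}\big(\mathcal R(w)-\widehat{\mathcal R}_S(w)\big)\lesssim\sqrt{\frac{D\log n+\mathrm{IT}}{n}},\tag{1}$$

where $D$ is a box-counting dimension of $\mathcal W$ and $\mathrm{IT}$ is an information-theoretic term measuring the dependence of $\mathcal W$ on $S$. Their second main application is to Langevin dynamics, for which they compute $\mathrm{IT}$.

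### 1.1 Motivation

#### 1.1.1 What does the dimension determine?

In (1), the dimension only pays for a union bound over the trajectory, and all dependence on the data is charged to $\mathrm{IT}$. The bounds of Hodgkinson et al. (2022), Dupuis et al. (2023), Andreeva et al. (2024) and Tuci et al. (2026) also contain such a term. Tuci et al. (2025) replace it with a stability assumption.

Experiments suggest that the dimension carries information of its own (Birdal et al., 2021; Dupuis et al., 2023), although the observed correlation is not robust (Tan et al., 2024). We ask whether a generalization error can be recovered, from above and below, from the covering numbers of the trajectory.

#### 1.1.2 Langevin dynamics at finite scales

The two applications of Dupuis et al. (2024) suggest a test case. Langevin paths are Hölder continuous of every order below $1/2$. Their asymptotic box-counting dimension is therefore at most $2$ in any Lipschitz pseudometric, whatever the learning problem. At finite scales, however, a high-dimensional model can display any dimension $D>2$. We identify what this finite-scale dimension measures.

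### 1.2 Contributions and Overview of Main Results

Record a stationary run of length $T$ at $M+1$ equally spaced times. Let $e_k$ be the smallest radius at which $k$ balls cover these checkpoints, and put $\mathbf C_M:=\frac1M\sum_{k=1}^Me_k^2$. A trajectory of dimension $D>2$ has $\mathbf C_M\asymp M^{-2/D}$.

1. **Shape determines displacement.** Theorem 3 shows that $\mathbb E\,\mathbf C_M$ is equivalent to the mean squared displacement over time $T/M$, up to logarithms and an explicit additive term. No convexity or mixing is assumed, and the constants do not depend on $d$.

2. **Two-sided bounds for non-convex losses.** Let $\mathrm{gen}(t)$ be the generalization error on an example inserted into an equilibrated run $t$ time units earlier. At inverse temperature $\beta$, Theorem 7 gives, in the same sense,
$$\mathrm{gen}(T/M)\approx\frac\beta n\,\mathbb E\,\mathbf C_M .$$
Proposition 9 gives a version for the removal of an example that needs only a polynomial burn-in.

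3. **Scaling laws.** For least squares, the same relation holds for the whole training set, from any initialization (Theorem 10). For linear regression with a log-concave prior, $\mathbb E\,\mathbf C_M$ gives the optimal error after $M$ further examples (Theorem 11).

| Result | Additional quantity | Direction | Dependence on $D$ |
|---|---|---|---|
| Dupuis et al. (2024) | information term | upper | $\sqrt{D\log n/n}$ |
| Tuci et al. (2025) | stability parameter $s_n$ | upper | $s_n^{1/3}\sqrt D$, up to logarithms |
| Theorems 7 and 10 | one-direction term | two-sided | $t^{2/D}$ |
| Theorem 11 (iii) | $\log^3M/M$ | two-sided | $M^{-2/D}$ |

*Table 1: The role of the dimension. The first two rows bound the worst error along a trajectory. The last two determine expected errors as functions of training time and sample size.*

To our knowledge, these are the first bounds that determine a generalization error from both sides through the covering numbers of a training trajectory. The main new ingredient is Theorem 3. The passage from displacement to generalization adapts classical ideas, which we credit where they are used.

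### 1.3 Organization of the paper

Section 2 fixes notation and Section 3 states the geometric theorem. Section 4 treats non-convex losses and Section 5 derives the scaling laws. Appendix A collects background, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1 Notations

The letter $C$ denotes an absolute constant that may change between occurrences. "Smooth" means infinitely differentiable. Hilbert spaces are real and separable, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. We write $\nu(f)=\int f\,d\nu$ and denote the derivative of a vector-valued map $f$ by $\partial f$. Throughout, $M\ge3$ is an integer, $T>0$ and $t:=T/M$.

### 2.2 Langevin dynamics

Given a potential $F$, Langevin dynamics is the diffusion

$$dW_s=-\nabla F(W_s)\,ds+\sqrt{2/\beta}\,d\mathsf B_s,\tag{2}$$

where $\mathsf B$ is a standard Brownian motion. We observe it in the pseudometric $\vartheta(w,w'):=\|\Phi(w)-\Phi(w')\|$, where $\Phi$ maps $\mathbb R^d$ into a Hilbert space $\mathbb H$.

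**Assumption 1.** The potential $F$ is smooth and $e^{-\beta F}$ is integrable. With $\nu\propto e^{-\beta F}$, the map $\Phi$ is continuously differentiable, Lipschitz and in $L^2(\nu)$.

A run is *stationary* if $W_0\sim\nu$. For such a run, the mean squared displacement of a function $f$ is

$$\Delta_f(t):=\mathbb E\|f(W_t)-f(W_0)\|^2,\qquad\text{and we set }\Delta:=\Delta_\Phi .$$

### 2.3 Covering numbers and finite-scale dimension

Let $N_r(A)$ be the least number of closed $\vartheta$-balls of radius $r$, centered in $A$, that cover $A$.

**Definition 1 (Mean-square covering radius).** Let $\mathcal W^M:=\{W_0,W_t,\dots,W_{Mt}\}$ and $e_k:=\min\{r\ge0:N_r(\mathcal W^M)\le k\}$. We set

$$\mathbf C_M:=\frac1M\sum_{k=1}^Me_k^2=\frac1M\int_0^\infty2r\,\big(N_r(\mathcal W^M)-1\big)\,dr .\tag{3}$$

The trajectory *has dimension $D$* on a range of values of $M$ if $\mathbb E\,\mathbf C_M\asymp c^2M^{-2/D}$ on that range, for some $c>0$.

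This is box counting at finite scales. Indeed, suppose that the full trajectory $\mathcal W=\{W_s:s\le T\}$ satisfies $\mathbb E[N_r(\mathcal W)-1]\le(c/r)^D$ for $r\ge cM^{-1/D}$, where $D>2$. Since $N_r(\mathcal W^M)\le\min\{M+1,N_{r/2}(\mathcal W)\}$, formula (3) gives

$$\mathbb E\,\mathbf C_M\le\frac{4D}{D-2}\,c^2M^{-2/D}.\tag{4}$$

Conversely, $e_{\lceil M/2\rceil}\ge cM^{-1/D}$ implies $\mathbf C_M\ge\frac12c^2M^{-2/D}$.

## 3. Covering Numbers Determine the Mean Squared Displacement

A low-dimensional process can move quickly back and forth inside a set that is easy to cover. The next quantity accounts for motion of this kind.

**Definition 2 (One-direction term).** Let $\Lambda:=\sup_w\|\partial\Phi(w)\|_{\rm op}^2$. We define

$$\omega(t):=\min\Big\{\Lambda t,\ \inf_{\alpha,\kappa}\frac{1+\kappa t}{\alpha}\Big\},$$

where the infimum is over $\alpha>0$ and $\kappa\ge0$ such that

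$$\nabla^2F\succeq\alpha\,\partial\Phi^*\partial\Phi-\kappa I\quad\text{on }\mathbb R^d.\tag{5}$$

The infimum is $+\infty$ if there is no such pair.

**Theorem 3.** *Under Assumption 1, a stationary run satisfies*

$$\frac{\mathbb E\,\mathbf C_M}{C\log M}\ \le\ \Delta(t)\ \le\ C\log M\;\mathbb E\,\mathbf C_M+C\,\frac{\omega(t)\log^3M}{\beta}.$$

The first inequality follows from a known maximal inequality. The second says that a trajectory cannot have small covering numbers by repeatedly returning to the same places, even in a non-convex landscape. It follows by integrating a single-scale estimate.

**Proposition 4 (Long steps require new balls).** *In the same setting, let $r>0$ and $y_r:=\mathbb E[N_r(\mathcal W^M)-1]$. Then*

$$\mathbb P\Big(\vartheta(W_0,W_t)>16r\sqrt{\log M}\Big)\le C\,\frac{y_r}{M}+C\,\frac{\omega(t)\log M}{\beta r^2}\min\{1,y_r\}.$$

The proof estimates the current position by a weighted average of nearby future positions. We choose the weights by solving an equilibrium problem, in the spirit of the capacities of metric spaces studied by Meckes (2015). When covering numbers are small, reversibility forces this estimate to vary slowly, and hence the trajectory must move slowly too.

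**Remark 5.** The constant $\Lambda$ bounds the largest eigenvalue of $\partial\Phi^*\partial\Phi$. In contrast, $\beta\Delta(t)\sim2t\,\nu(\operatorname{tr}\partial\Phi^*\partial\Phi)$ as $t\to0$, which involves the sum of all eigenvalues.

The term $\omega$ cannot be dropped. For $d=1$, $F(w)=w^2/2$, $\Phi(w)=w$ and $t=1$, we have $\Delta(1)\ge1/\beta$. However, $e_k$ is at most the range of the checkpoints divided by $k$, so $\mathbb E\,\mathbf C_M\le C\log M/(\beta M)$.

## 4. Two-Sided Generalization Bounds for Non-Convex Losses

We now take $F=F_S:=\widehat{\mathcal R}_S+V$, where $V$ is a data-independent regularizer. We denote the stationary law by $\nu_S$.

**Assumption 2.** The loss is measurable, takes values in $[0,B]$, and is smooth and $L$-Lipschitz in $w$. The function $V$ is smooth, $e^{-\beta V}$ is integrable, and $\beta B\le n/10$.

We use the quadratic version of the data-dependent pseudometric of Dupuis et al. (2023):

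$$\vartheta_S(w,w')^2:=\frac1n\sum_{i=1}^n\big(\ell(w,z_i)-\ell(w',z_i)\big)^2 .$$

It corresponds to $\Phi(w)=n^{-1/2}(\ell(w,z_i))_{i\le n}$. We write $\Delta_S$, $\Lambda_S$ and $\omega_S$ for the associated quantities.

Here $\partial\Phi^*\partial\Phi$ is the second-moment matrix of the individual gradients, so (5) is exp-concavity up to a defect $\kappa$. Suppose, for instance, that the loss has bounded Hessian and is $\alpha$-exp-concave on a ball. If $V$ is convex, and sufficiently strongly convex outside that ball, then $\omega_S(t)\le1/\alpha$ for all $t$.

### 4.1 The generalization error of age $t$

Let $\nu_{S\setminus i}$ be the stationary law for the potential $F_S-\ell(\cdot,z_i)/n$. It does not depend on $z_i$.

**Definition 6.** Draw $\widetilde W_0\sim\nu_{S\setminus i}$, insert $z_i$, and run (2) with potential $F_S$. The *generalization error of age $t$* is

$$\mathrm{gen}(t):=\mathbb E\big[\mathcal R(\widetilde W_t)-\ell(\widetilde W_t,z_i)\big].$$

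The expectation includes $S$, so this quantity does not depend on $i$. We have $\mathrm{gen}(0)=0$. By ergodicity, $\mathrm{gen}(t)$ tends to $\mathrm{gen}(\infty)=\mathbb E\,\nu_S(\mathcal R-\widehat{\mathcal R}_S)$, the usual expected generalization error at stationarity.

**Theorem 7.** *Under Assumption 2, let $\mathbf C_M$ be computed in the pseudometric $\vartheta_S$ from a stationary run with potential $F_S$. Then*

$$\frac{\beta\,\mathbb E\,\mathbf C_M}{Cn\log M}-\frac{16\,\mathbb E\,\omega_S(t)}{n}\ \le\ \mathrm{gen}(t)\ \le\ \frac{C\beta\log M}{n}\,\mathbb E\,\mathbf C_M+\frac{C\log^3M}{n}\,\mathbb E\,\omega_S(t).$$

Thus, on a range of scales where the trajectory has dimension $D$ and the one-direction term is of lower order,

$$\mathrm{gen}(t)=\widetilde\Theta\Big(\frac{\beta c^2}{n}\Big(\frac tT\Big)^{2/D}\Big),\tag{6}$$

where $\widetilde\Theta$ hides a factor $\log M$ in each direction. By (4), the upper bound only needs a box-counting estimate on the trajectory.

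**Corollary 8.** *Suppose also that the generator of (2) has spectral gap at least $1/\tau$ for every $S$. Then the bounds of Theorem 7, evaluated at $t=\tau$, hold for $\mathrm{gen}(\infty)$, with $16$ replaced by $32$.*

The link between $\mathrm{gen}(t)$ and $\Delta_S(t)$ is a non-asymptotic form of the fluctuation–dissipation theorem (Kubo, 1966). Its limit at $t=\infty$ is the relation between generalization and functional variance of Watanabe (2010).

### 4.2 A version without mixing

A non-convex run may need exponential time to reach $\nu_S$. However, it becomes nearly reversible on short windows much sooner. This principle goes back to Cugliandolo et al. (1997); see also Balasubramanian et al. (2022).

Fix $S$ and initialize from the law proportional to $e^{-\beta V}$. Train for an independent exponential time of mean $T_0$, and call the resulting point $W_0$. From there, let $W$ continue with potential $F_S$, and let $W^{(i)}$ continue with potential $F_S-\ell(\cdot,z_i)/n$. Define

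$$\mathrm{loo}_S(t):=\frac1n\sum_{i=1}^n\mathbb E\big[\ell(W^{(i)}_t,z_i)-\ell(W_0,z_i)\big].$$

This is the increase in loss when an example is left out for a time $t$.

**Proposition 9.** *Under Assumption 2, compute $\mathbf C_M$ from this run $W$, and let $\eta:=CB\log M\sqrt{\beta BT/T_0}$. For every $S$,*

$$\frac{\beta\,\mathbb E\,\mathbf C_M}{Cn\log M}-\eta\ \le\ \mathrm{loo}_S(t)\ \le\ \frac{C\beta\log M}{n}\,\mathbb E\,\mathbf C_M+\frac{C\Lambda_St\log^3M}{n}+\eta .$$

Theorem 7 and Proposition 9 concern the stationary or late phase of training. They do not bound the overfitting that a non-convex run incurs earlier, when it selects a basin.

## 5. Application to Scaling Laws

### 5.1 Least squares from any initialization

Let $X\in\mathbb R^{n\times d}$ be a fixed design and let $y=f^\star+\xi$, where $\xi$ has independent centered coordinates of variance $\sigma^2$. Take $F=\widehat{\mathcal R}_S=\|Xw-y\|^2/(2n)$, and let $\mathcal R$ be its expectation under fresh noise. After restricting to the row space of $X$, we may assume that $H:=X^\top X/n$ is invertible. This setting includes kernel regression. We use the prediction map $\Phi(w)=Xw/\sqrt n$.

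**Theorem 10.** *Let $\beta>0$ and compute $\mathbf C_M$ from a stationary run. Let $\widetilde W$ follow either (2) or the noiseless gradient flow, from any fixed initial point. Then*

$$\frac{\sigma^2\beta\,\mathbb E\,\mathbf C_M}{Cn\log M}\ \le\ \mathbb E\big[\mathcal R(\widetilde W_t)-\widehat{\mathcal R}_S(\widetilde W_t)\big]\ \le\ \frac{C\sigma^2}{n}\Big(\beta\log M\;\mathbb E\,\mathbf C_M+\log^3M\Big).$$

The proof identifies $\beta\Delta(t)/2$ with $\operatorname{tr}(I-e^{-tH})$, the degrees of freedom of gradient flow (Efron, 2004; Ali et al., 2019).

Suppose that $H$ has eigenvalues $k^{-a}$, with $a>1$. Then this trace is of order $t^{1/a}$ for $1\le t\le d^a$. By Theorem 3, the trajectory has dimension $D=2a$, up to logarithms, once $t^{1/a}\gg\log^3M$. Every $D>2$ therefore occurs, and the additive term is negligible on a polynomial range of scales.

### 5.2 Learning curves

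Our last result concerns regression with random design.

**Assumption 3.** A target $w^\star$ is drawn from $\pi\propto e^{-U}$, with $U$ smooth. Given $w^\star$, the examples are i.i.d., with $x\sim\mu_x$ and $y=f_{w^\star}(x)+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent. The function $f_w(x)$ is jointly measurable and smooth in $w$. The map $\Phi(w):=f_w\in L^2(\mu_x)$ is continuously differentiable, $1$-Lipschitz and in $L^2(\pi)$.

We take $\ell(w,(x,y))=\frac12(y-f_w(x))^2$, $\beta=n$ and $F_S=\widehat{\mathcal R}_S+U/n$, so that $\nu_S$ is the posterior. Let $\mathcal B(m)$ be the infimum of $\mathbb E\|\hat f-f_{w^\star}\|^2_{L^2(\mu_x)}$ over all learners that use $m$ examples.

**Theorem 11.** *Under Assumption 3, compute $\mathbf C_M$ from a stationary run with potential $F_S$.*

*(i) The run $\widetilde W$ started at $w^\star$ satisfies*

$$\frac{\mathbb E\,\mathbf C_M}{C\log M}\le\mathbb E\big[\mathcal R(\widetilde W_t)-\widehat{\mathcal R}_S(\widetilde W_t)\big]\le C\log M\;\mathbb E\,\mathbf C_M+\frac{Ct\log^3M}{n}.$$

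*(ii) If $T=n$, then*

$$\mathcal B(n+M)\ge\frac{\mathbb E\,\mathbf C_M}{C\log M}.$$

*(iii) Let $T=n$ and $f_w(x)=\langle w,\varphi(x)\rangle$, with $\mathbb E\,\varphi(x)\varphi(x)^\top=I$. Suppose that $\nabla^2U\succeq A\succ0$ for a fixed matrix $A$, and that $\langle\varphi(x),A^{-1}\varphi(x)\rangle\le K$ almost surely. Then*

$$\mathcal B(n+M)\le C(1+K)\Big(\log M\;\mathbb E\,\mathbf C_M+\frac{\log^3M}{M}\Big).$$

Parts (i) and (ii) require no convexity. Part (iii) covers Gaussian priors with a bounded kernel, combined with any smooth convex penalty. In that case $\vartheta$ is the Euclidean distance, and a trajectory of dimension $D>2$ gives

$$\mathcal B(n+M)=\widetilde\Theta\big(M^{-2/D}\big).$$

The trajectory at sample size $n$ therefore encodes the learning curve at larger sample sizes. Reaching root-mean-square error $\varepsilon$ takes about $\varepsilon^{-D}$ further examples. This is the covering number at scale $\varepsilon$ itself, whereas (1) involves its logarithm.

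Part (ii) uses the optimal-bias form of the Cramér–Rao bound (Young and Westerberg, 1971; Ben-Haim and Eldar, 2009). Part (iii) is related to the comparisons between Gaussian observations and Langevin spectra of Klartag and Putterman (2023).

## Conclusion

We have shown that the covering numbers of a stationary Langevin trajectory determine its mean squared displacement. Through it, they determine how quickly examples are overfitted and, in log-concave linear models, how quickly new data reduce the error. The finite-scale dimension is the exponent of these curves.

A larger dimension means both slower growth of overfitting with time and slower decay of error with sample size. The results therefore predict no universal sign for its correlation with test performance.

**Future work.** Our bounds hold in expectation and rely on reversibility. It remains open to extend them to stochastic gradient descent, which is not reversible, and to decide whether the logarithms in Theorem 3 are necessary.

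## Appendix A. Additional Technical Background

### A.1 Diffusion semigroups

We use the following standard facts (Bakry et al., 2014). Under Assumption 1, the diffusion (2) does not explode, is ergodic, and is reversible with respect to $\nu$. Its semigroup $P_s=e^{s\mathcal L}$ is self-adjoint on $L^2(\nu)$, and $C_c^\infty$ is a core for $\mathcal L$. Its Dirichlet form is

$$\mathcal E(f,g)=\beta^{-1}\nu(\langle\nabla f,\nabla g\rangle),\qquad f,g\in H^1(\nu).$$

We write $\mathcal E(f)=\mathcal E(f,f)$ and extend all of this coordinatewise to Hilbert-valued functions. The norm and inner product of $L^2(\nu)$ carry the subscript $\nu$. For a stationary run, with $\delta f:=f(W_t)-f(W_0)$, reversibility gives

$$\mathbb E[\delta f\,\delta g]=2\langle f,(I-P_t)g\rangle_\nu .\tag{7}$$

The integrated Bochner formula implies that

$$\beta\|\mathcal Lu\|_\nu^2\ge\nu\big(\langle\nabla u,\nabla^2F\,\nabla u\rangle\big),\qquad u\in C_c^\infty .\tag{8}$$

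We also use the inequality of Brascamp and Lieb (1976). If $\mu\propto e^{-G}$ and $\nabla^2G\succeq A\succ0$, then $\operatorname{Var}_\mu(g)\le\mu(\langle\nabla g,A^{-1}\nabla g\rangle)$ for all $g\in H^1(\mu)$.

### A.2 A few technical lemmas

**Lemma 12.** *The quantity $Q_t(f):=\min_{g\in H^1(\nu)}\{\|f-g\|_\nu^2+t\,\mathcal E(g)\}$ is a bounded quadratic form on $L^2(\nu)$, and*

$$2Q_t(f)\le\Delta_f(t)\le4Q_t(f).$$

*Let $Q'_t$ be the form associated with a law $\nu'$ such that $e^{-\epsilon}\le d\nu'/d\nu\le e^\epsilon$. Then $e^{-\epsilon}Q_t\le Q'_t\le e^\epsilon Q_t$, and the corresponding bilinear forms satisfy*

$$|Q'_t(f,g)-Q_t(f,g)|\le(e^\epsilon-1)\sqrt{Q_t(f)Q_t(g)}.$$

*Proof.* Let $\varsigma_f$ be the spectral measure of $f$ for $-\mathcal L$. The minimum is attained at $g=(I-t\mathcal L)^{-1}f$. Therefore

$$Q_t(f)=\int\frac{\lambda t}{1+\lambda t}\,d\varsigma_f(\lambda),\qquad\Delta_f(t)=2\int(1-e^{-\lambda t})\,d\varsigma_f(\lambda).$$

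The first claim follows from $\frac x{1+x}\le1-e^{-x}\le\frac{2x}{1+x}$. The comparison of $Q_t$ and $Q_t'$ follows from their definitions as minima. It gives $|Q'_t-Q_t|\le(e^\epsilon-1)Q_t$, and polarization gives the last claim. ∎

The next lemma is a special case of a result of Naor et al. (2006). We recall their argument.

**Lemma 13.** *For a stationary run and $X_j:=\Phi(W_{jt})$, we have $\mathbb E\max_{j\le m}\|X_j-X_0\|^2\le Cm\Delta(t)$.*

*Proof.* Assume $m\ge1$ and let $v_j:=(P_t\Phi-\Phi)(W_{jt})$. The variables $\xi_j:=X_j-X_{j-1}-v_{j-1}$ are martingale differences. By reversibility, the variables $\xi'_j:=X_{j-1}-X_j-v_j$ are martingale differences in reversed time. Each of $v_j$, $\xi_j$ and $\xi_j'$ has second moment at most $\Delta(t)$, and

$$2(X_j-X_0)=\sum_{i\le j}\xi_i-\sum_{i\le j}\xi'_i+v_0-v_j .$$

Apply Doob's inequality to the first sum. Write the second as a difference of two tail sums and apply Doob's inequality in reversed time. Finally, use $\max_j\|v_j\|^2\le\sum_j\|v_j\|^2$. ∎

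**Lemma 14.** *Let $f\in H^1(\nu)$ be Hilbert-valued. Suppose that $\partial f=A_1+A_2\,\partial\Phi$ for two measurable fields $A_1,A_2$ of Hilbert–Schmidt operators. Then*

$$\beta\Delta_f(t)\le8t\,\nu(\|A_1\|_{\rm HS}^2)+8\,\omega(t)\,\nu(\|A_2\|_{\rm HS}^2).$$

*Proof.* By summing over coordinates, we may take $f$ scalar, with $\nabla f=a_1+\partial\Phi^*a_2$. Since $1-e^{-x}\le x$,

$$\beta\Delta_f(t)\le2t\|\nabla f\|_\nu^2\le4t\|a_1\|_\nu^2+4\Lambda t\|a_2\|_\nu^2 .$$

This handles the first term in the definition of $\omega$.

Now let $(\alpha,\kappa)$ satisfy (5). Put $s:=t/(1+2\kappa t)$, so that $\kappa s\le1/2$, and let $u:=(I-s\mathcal L)^{-1}f$. The spectral formula gives

$$Q_s(f)=s\,\mathcal E(f,u)=s\,\mathcal E(u)+s^2\|\mathcal Lu\|_\nu^2 .$$

By (5) and (8), the inequality $\beta\|\mathcal Lv\|_\nu^2\ge\alpha\|\partial\Phi\nabla v\|_\nu^2-\kappa\|\nabla v\|_\nu^2$ holds on the core. It therefore holds for $v=u$. The two expressions for $Q_s(f)$ yield

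$$\frac s2\|\nabla u\|_\nu^2+\alpha s^2\|\partial\Phi\nabla u\|_\nu^2\ \le\ \beta Q_s(f)\ \le\ s\|a_1\|_\nu\|\nabla u\|_\nu+s\|a_2\|_\nu\|\partial\Phi\nabla u\|_\nu .$$

By Cauchy–Schwarz, $\beta Q_s(f)\le2s\|a_1\|_\nu^2+\|a_2\|_\nu^2/\alpha$. We conclude from $\Delta_f(t)\le4Q_t(f)\le4(t/s)Q_s(f)$. ∎

## Appendix B. Omitted Proofs

### B.1 Proof of Proposition 4

Write $Y_j:=W_{jt}$ and $X_j:=\Phi(Y_j)$ for $j\ge0$, continuing the run beyond $T$. Put $\bar r:=16r\sqrt{\log M}$. Call step $j$ *long* if $\|X_{j+1}-X_j\|>\bar r$, and let

$$b(w):=\mathbb P(\text{step }0\text{ is long}\mid Y_0=w).$$

Gaussian kernels on $\mathbb H$ are positive definite. Their feature maps $\phi$ and $\psi$ are continuously differentiable and Lipschitz, take values in the unit sphere of a Hilbert space, and satisfy

$$\langle\phi(x),\phi(x')\rangle=k(x,x'):=e^{-\|x-x'\|^2/(4r^2)},\qquad\langle\psi(x),\psi(x')\rangle=e^{-\|x-x'\|^2/\bar r^2}.$$

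Let $\mathsf G:=\sum_{j\ge1}e^{-j/M}P_{jt}$. As a function of $-\mathcal L$, this operator has multiplier

$$g(\lambda)=\big(e^{\lambda t+1/M}-1\big)^{-1},\qquad0\le g(\lambda)\le\min\{M,1/(\lambda t)\}.\tag{9}$$

**Step 1: equilibrium weights.** For $a\in L^2(\nu)$, define

$$\mathsf Ka(w):=\sum_{j\ge1}e^{-j/M}\,\mathbb E\big[a(Y_j)\,k(X_0,X_j)\mid Y_0=w\big].$$

We have $\langle a',\mathsf Ka\rangle_\nu=\langle a'\phi(\Phi),\mathsf G(a\phi(\Phi))\rangle_\nu$. Hence $\mathsf K$ is bounded, self-adjoint and positive semidefinite.

The continuous convex functional $\langle a,\mathsf Ka\rangle_\nu-2\nu(a)$ attains its minimum on the weakly compact convex set $\{0\le a\le b\}$. Let $a$ be a minimizer and put $Z:=\mathsf Ka$. The first-order conditions say that, almost everywhere, $Z\le1$ on $\{a>0\}$ and $Z\ge1$ on $\{a<b\}$. Consequently,

$$\nu(aZ)\le\nu(a),\qquad\nu(b\,\mathbf 1_{Z<1})\le\nu(a),\qquad\nu(Z)\le M\nu(a).\tag{10}$$

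The last inequality uses only $k\le1$ and stationarity.

**Step 2: covering numbers bound the total weight.** We claim that

$$M\nu(a)\le34\,y_r.\tag{11}$$

Let $N:=N_r(\mathcal W^M)$, $a_j:=a(Y_j)$ and $\Sigma:=\sum_{j=0}^{M-1}a_j$. Thus $\mathbb E\Sigma=M\nu(a)$.

If $N=1$, none of the first $M$ steps is long. Using $a\le b$ and the Markov property, we obtain

$$\mathbb E[\Sigma\,\mathbf 1_{N=1}]\le\sum_{j<M}\mathbb E\big[b(Y_j)\,\mathbf 1\{\text{no step before }j\text{ is long}\}\big]=\mathbb P(\text{some step }j<M\text{ is long})\le y_r .$$

Next, partition the checkpoints into $N$ cells of diameter at most $2r$. If $X_i$ and $X_j$ lie in the same cell, with $i<j<M$, then $e^{-(j-i)/M}k(X_i,X_j)\ge e^{-2}$. Cauchy–Schwarz over the cells gives $\Sigma^2\le N\Theta$, where

$$\Theta:=\sum_{j<M}a_j^2+2e^2\sum_{i<j<M}e^{-(j-i)/M}k(X_i,X_j)\,a_ia_j .$$

Since $a\le1$, (10) gives $\mathbb E\Theta\le M\nu(a)+2e^2M\nu(aZ)\le16\,\mathbb E\Sigma$. Also $\mathbb E[N\mathbf 1_{N\ge2}]\le2y_r$. Another application of Cauchy–Schwarz yields

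$$\mathbb E\Sigma\le y_r+\sqrt{32\,y_r\,\mathbb E\Sigma},$$

which implies (11).

**Step 3: an estimate of the current position.** For each $w$, define a measure on $\mathbb H$ by

$$m_w(dx):=\sum_{j\ge1}e^{-j/M}\,\mathbb E\big[a(Y_j)\mathbf 1\{X_j\in dx\}\mid Y_0=w\big].$$

Its mass is at most $M$, and $Z(w)=\int k(\Phi(w),x)\,m_w(dx)$. Set

$$Z_2(w):=\int\|x-\Phi(w)\|^2\,k(\Phi(w),x)\,m_w(dx),$$

$$J(w):=\int k(\Phi(w),x)\,\psi(x)\,m_w(dx),\qquad f:=\frac{J}{\max\{1,\|J\|\}}.$$

Split the integral defining $Z_2$ at $\|x-\Phi(w)\|^2=4r^2\log M$. Since $ue^{-u}$ decreases on $[1,\infty)$ and $\log M\ge1$,

$$Z_2\le4r^2\log M\,(Z+1).\tag{12}$$

On $\{Z\ge1\}$, the inequality $e^{-u}\ge1-u$ and (12) give

$$Z\ \ge\ \|J\|\ \ge\ \langle J,\psi(\Phi)\rangle\ \ge\ Z-Z_2/\bar r^2\ \ge\ \tfrac{31}{32}Z .\tag{13}$$

On this set, $\max\{1,\|J\|\}\le Z$, so $\langle f,\psi(\Phi)\rangle\ge31/32$. As $\|f\|\le1$, we conclude that

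$$\|f-\psi(\Phi)\|\le1/4\quad\text{on }\{Z\ge1\}.\tag{14}$$

**Step 4: the estimate varies slowly.** Consider the functions

$$\Xi:=a\,\psi(\Phi)\otimes\phi(\Phi),\qquad\Gamma:=\mathsf G\,\Xi ,$$

which are bounded and take values in the space of Hilbert–Schmidt operators. By (9), $t\lambda g(\lambda)^2\le g(\lambda)$. Hence $\Gamma\in H^1(\nu)$ and

$$t\,\mathcal E(\Gamma)\le\langle\Xi,\mathsf G\,\Xi\rangle_\nu\le\nu(aZ)\le\nu(a).\tag{15}$$

The middle inequality uses $0\le\langle\psi(x),\psi(x')\rangle\le1$.

We have $J(w)=\Gamma(w)\,\phi(\Phi(w))$. By the product rule, $J\in H^1(\nu)$ and $\partial J=A_1+A_2\,\partial\Phi$, where

$$A_1:=(\partial\Gamma)\,\phi(\Phi),\qquad A_2(w):=\frac1{2r^2}\int k(\Phi(w),x)\;\psi(x)\otimes(x-\Phi(w))\;m_w(dx).$$

Since $\phi$ has unit norm, $\|A_1\|_{\rm HS}\le\|\partial\Gamma\|_{\rm HS}$. By Cauchy–Schwarz and (12),

$$\|A_2\|^2_{\rm HS}\le\frac{ZZ_2}{4r^4}\le\frac{\log M}{r^2}\,Z(Z+1).$$

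The function $f$ is the projection of $J$ onto the unit ball. Thus $\partial f=\Pi\,\partial J$ almost everywhere, for operators $\Pi(w)$ of norm at most $1/\max\{1,\|J(w)\|\}$. Treating the cases $Z<1$ and $Z\ge1$ separately, with (13) in the second case, we obtain

$$\|\Pi A_2\|^2_{\rm HS}\le\frac{3\log M}{r^2}\min\{1,Z\}.$$

Lemma 14, together with (10) and (15), now gives

$$\Delta_f(t)\le8\,\nu(a)+\frac{24\,\omega(t)\log M}{\beta r^2}\min\{1,M\nu(a)\}.\tag{16}$$

**Step 5: conclusion.** If step $0$ is long, then $\|\psi(X_1)-\psi(X_0)\|^2\ge2(1-e^{-1})>1$. If in addition $Z(Y_0)\ge1$ and $Z(Y_1)\ge1$, then (14) gives $\|f(Y_1)-f(Y_0)\|\ge1/2$.

By (10), the probability that step $0$ is long and $Z(Y_0)<1$ is at most $\nu(a)$. By reversibility, the same holds with $Y_1$ in place of $Y_0$. Markov's inequality therefore gives

$$\mathbb P(\text{step }0\text{ is long})\le2\nu(a)+4\Delta_f(t).$$

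Substituting (16) and (11) completes the proof. ∎

### B.2 Proof of Theorem 3

*Upper bound.* Let $p(r)$ be the probability in Proposition 4. Then

$$\Delta(t)=256\log M\int_0^\infty2r\,p(r)\,dr .$$

Put $r_0^2:=\omega(t)\log M/\beta$. Proposition 4 gives

$$p(r)\le\begin{cases}1,&r\le r_0,\\ Cy_r/M+Cr_0^2/r^2,&r_0<r<r_0\sqrt M,\\ Cy_r/M,&r\ge r_0\sqrt M .\end{cases}$$

By (3), the integral is at most $C\,\mathbb E\,\mathbf C_M+Cr_0^2\log M$, as required.

*Lower bound.* Bisect $\{0,\dots,M\}$ recursively, down to singletons. For each interval $I$ of the resulting binary tree, set $O_I:=\max_{j\in I}\|X_j-X_{\min I}\|$.

Starting from the root, split an interval whenever $O_I>r$. The checkpoints of each final interval lie in one ball of radius $r$, and each split adds one interval. Hence $N_r(\mathcal W^M)-1\le\#\{I:O_I>r\}$, and (3) gives $M\,\mathbf C_M\le\sum_IO_I^2$.

The tree has at most $C\log M$ levels, each consisting of disjoint intervals. By Lemma 13, each level contributes at most $CM\Delta(t)$ in expectation. ∎

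### B.3 Proofs of Theorem 7 and Corollary 8

Put $\gamma:=\beta/n$, $\epsilon:=\gamma B\le1/10$ and $\ell_i:=\ell(\cdot,z_i)$. The density of $\nu_{S\setminus i}$ with respect to $\nu_S$ is

$$h_i=\frac{e^{\gamma\ell_i}}{\nu_S(e^{\gamma\ell_i})}\in[e^{-\epsilon},e^\epsilon].$$

Since $\nu_{S\setminus i}$ does not depend on $z_i$, we have $\mathbb E\,\nu_{S\setminus i}(\mathcal R-\ell_i)=0$. By (7),

$$\mathrm{gen}(t)=\mathbb E\,\langle h_i,(P_t-I)(\mathcal R-\ell_i)\rangle_{\nu_S}=\tfrac12\,\mathbb E\big[\delta h_i\,(\delta\ell_i-\delta\mathcal R)\big],$$

where increments are taken along a stationary run with potential $F_S$. The mean value theorem gives $\delta h_i=\gamma\theta_i\,\delta\ell_i$, with $\theta_i\in[e^{-\epsilon},e^\epsilon]$. Define

$$u:=\mathbb E\Delta_S(t),\qquad v:=\mathbb E\Delta_{\mathcal R}(t),\qquad\hat v:=\mathbb E\Delta_{\widehat{\mathcal R}_S}(t).$$

Averaging over $i$ and applying Cauchy–Schwarz, we obtain

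$$e^{-\epsilon}u-e^\epsilon\sqrt{uv}\ \le\ \frac2\gamma\,\mathrm{gen}(t)\ \le\ e^\epsilon u+e^\epsilon\sqrt{uv}.\tag{17}$$

It remains to bound $v$. Let $Q$ and $Q^i$ be the forms of Lemma 12 for $\nu_S$ and $\nu_{S\setminus i}$. The form $Q^i$ does not depend on $z_i$, so $\mathbb E\,Q^i(\mathcal R)=\mathbb E\,Q^i(\mathcal R,\ell_i)$. Lemma 12 then gives

$$e^{-\epsilon}\,\mathbb E\,Q(\mathcal R)\le\mathbb E\,Q(\mathcal R,\ell_i)+(e^\epsilon-1)\,\mathbb E\sqrt{Q(\mathcal R)\,Q(\ell_i)}.$$

Average over $i$, which turns the first term on the right into $\mathbb E\,Q(\mathcal R,\widehat{\mathcal R}_S)$. Cauchy–Schwarz and $2Q\le\Delta\le4Q$ yield

$$\sqrt v\le\sqrt2\,e^\epsilon\big(\sqrt{\hat v}+(e^\epsilon-1)\sqrt u\big).$$

Therefore $e^\epsilon\sqrt{uv}\le1.8\sqrt{u\hat v}+0.19\,u$. Insert this in (17). Using $1.8\sqrt{u\hat v}\le0.21\,u+4\hat v$ on the left and $\hat v\le u$ on the right, we find

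$$\frac\gamma4\,u-2\gamma\hat v\ \le\ \mathrm{gen}(t)\ \le\ 2\gamma u .\tag{18}$$

The function $\widehat{\mathcal R}_S$ is the inner product of $\Phi$ with a unit vector. Lemma 14 thus gives $\hat v\le8\,\mathbb E\,\omega_S(t)/\beta$. Theorem 7 follows from (18) and Theorem 3, applied for each $S$.

For Corollary 8, let $t\to\infty$ in (18). The spectral gap implies $\Delta_f(\tau)\le\Delta_f(\infty)\le2\Delta_f(\tau)$ for every $f\in L^2(\nu_S)$. The same two estimates, applied at time $\tau$, finish the proof. ∎

### B.4 Proof of Proposition 9

The initial law has density $h_0\propto e^{\beta\widehat{\mathcal R}_S}$ with respect to $\nu_S$. After the burn-in, the law is $\bar\nu=h\,\nu_S$, where $h=(I-T_0\mathcal L)^{-1}h_0$. The function $h$ is smooth by elliptic regularity. It lies between $\inf h_0$ and $\sup h_0$, so $\log h$ has oscillation at most $\beta B$. Hence

$$\mathcal E(h,\log h)=\frac1{T_0}\,\nu_S\big((h_0-h)\log h\big)\le\frac{\beta B}{T_0}.$$

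The law $\bar\nu$ is stationary for the smooth potential $\bar F:=F_S-\beta^{-1}\log h$. We first prove the result with $\bar F$ in place of $F_S$.

The potential $\bar F-\ell_i/n$ has stationary law $\bar\nu_i=\bar h_i\bar\nu$, with $\bar h_i\propto e^{\gamma\ell_i}$. Start its dynamics from $\bar\nu$. By (7), the expected increase of $\ell_i$ over time $t$ equals

$$-\tfrac12\,\mathbb E\big[\delta(1/\bar h_i)\,\delta\ell_i\big],$$

where increments are taken along the stationary run with law $\bar\nu_i$. By the mean value theorem and Lemma 12, this is within absolute constant factors of $\gamma\Delta_{\ell_i}(t)$ computed under $\bar\nu$. Average over $i$ and apply Theorem 3 with $\omega(t)\le\Lambda_St$. This proves the claim for $\bar F$, with $\eta=0$.

We now compare the two dynamics, both started from $\bar\nu$. By Girsanov's theorem and localization, the relative entropy on $[0,T]$ of the run with potential $\bar F$, with respect to the run with potential $F_S$, is at most

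$$\frac{T}{4\beta}\,\bar\nu\big(\|\nabla\log h\|^2\big)=\frac T4\,\mathcal E(h,\log h)\le\frac{\beta BT}{4T_0}.$$

The run with potential $\bar F-\ell_i/n$ has marginals bounded by $e^{2\epsilon}\bar\nu$. The same estimate therefore holds for the two runs without $z_i$, with an extra factor $e^{2\epsilon}$.

By Pinsker's inequality, all these total variation distances are at most $C\sqrt{\beta BT/T_0}$. Since $0\le\ell_i\le B$ and $0\le\gamma\,\mathbf C_M\le\gamma B^2\le B$, returning to $F_S$ costs at most $\eta$. ∎

### B.5 Proof of Theorem 10

A stationary run is an Ornstein–Uhlenbeck process with $\operatorname{Cov}(W_t,W_0)=(\beta H)^{-1}e^{-tH}$. Since $\partial\Phi^*\partial\Phi=H$, we obtain

$$\Delta(t)=\frac2\beta\operatorname{tr}(I-e^{-tH}).$$

Moreover, (5) holds with $\alpha=1$ and $\kappa=0$, so $\omega(t)\le1$.

On the other hand,

$$\mathcal R(w)-\widehat{\mathcal R}_S(w)=\frac1n\langle\xi,Xw-f^\star\rangle+\frac{n\sigma^2-\|\xi\|^2}{2n}.$$

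For both dynamics, $\mathbb E[\widetilde W_t\mid y]=e^{-tH}\widetilde W_0+(I-e^{-tH})H^{-1}X^\top y/n$. The expected generalization error is therefore

$$\frac{\sigma^2}{n}\operatorname{tr}(I-e^{-tH})=\frac{\sigma^2\beta}{2n}\,\Delta(t).$$

Theorem 3 concludes the proof. ∎

### B.6 Proof of Theorem 11

Write $\Delta_S$ for the displacement under $\nu_S$. Since $\Phi$ is $1$-Lipschitz and $\beta=n$, we have $\omega(t)/\beta\le t/n$.

*(i)* Given $S$, the target has law $\nu_S$, so the run $\widetilde W$ is stationary. Thus $\mathbb E\widehat{\mathcal R}_S(\widetilde W_t)=\mathbb E\widehat{\mathcal R}_S(w^\star)=1/2$. Meanwhile,

$$\mathcal R(\widetilde W_t)=\tfrac12+\tfrac12\|\Phi(\widetilde W_t)-\Phi(\widetilde W_0)\|^2 .$$

The expected generalization error equals $\frac12\mathbb E\Delta_S(t)$, and Theorem 3 applies.

For the remaining parts, $t=n/M$, so that $t\,\mathcal E(g)=\nu_S(\|\partial g\|_{\rm HS}^2)/M$. We condition on $S$ and let $S'$ denote the $M$ further examples.

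*(ii)* Let $\hat f$ be an estimator with finite risk. By projecting onto balls of increasing radius, it suffices to treat the case where $\hat f$ is bounded in $L^2(\mu_x)$. Define $g(w):=\mathbb E[\hat f\mid S,w^\star=w]$.

The Gaussian regression model is differentiable in quadratic mean. The Fisher information of $S'$ is $M\,\partial\Phi^*\partial\Phi\preceq MI$. The gradient of each coordinate of $g$ is the covariance of the corresponding coordinate of $\hat f$ with the score. Applying Cauchy–Schwarz and summing over coordinates gives

$$\|\partial g(w)\|_{\rm HS}^2\le M\,\mathbb E\big[\|\hat f-g(w)\|^2\mid S,w^\star=w\big].$$

In particular, $g\in H^1(\nu_S)$. By the bias–variance decomposition and Lemma 12,

$$\mathbb E\big[\|\hat f-f_{w^\star}\|^2\mid S\big]\ge\|\Phi-g\|_{\nu_S}^2+t\,\mathcal E(g)\ge Q_t(\Phi)\ge\tfrac14\Delta_S(t).$$

Take expectations and apply Theorem 3.

*(iii)* Let $\varphi_1,\dots,\varphi_M$ be the feature vectors of $S'$, and put $A':=A+\sum_j\varphi_j\varphi_j^\top$. We have $\langle u,A'^{-1}u\rangle=\sup_v\{2\langle u,v\rangle-\langle v,A'v\rangle\}$. Completing squares shows that, for any real numbers $c_j$,

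$$\langle u,A'^{-1}u\rangle\le\sum_jc_j^2+\Big\|A^{-1/2}\Big(u-\sum_jc_j\varphi_j\Big)\Big\|^2 .$$

Choose $c_j=\langle u,\varphi_j\rangle/M$. Then $\sum_jc_j\varphi_j$ is an average of independent vectors with mean $u$. For every fixed $u$, it follows that

$$\mathbb E\langle u,A'^{-1}u\rangle\le(1+K)\,\|u\|^2/M .\tag{19}$$

Let $g$ attain the minimum defining $Q_t(\Phi)$, and use the estimator $\hat f:=\mathbb E[g(w^\star)\mid S,S']$. The negative log-density of the posterior given $(S,S')$ has Hessian at least $A'$. Apply the Brascamp–Lieb inequality to each coordinate of $g$ and average over $S'$. Since $w^\star$ is independent of the new feature vectors, (19) gives

$$\mathbb E\big[\|\hat f-g(w^\star)\|^2\mid S\big]\le(1+K)\,t\,\mathcal E(g).$$

Consequently,

$$\mathbb E\big[\|\hat f-f_{w^\star}\|^2\mid S\big]\le2\|\Phi-g\|^2_{\nu_S}+2(1+K)\,t\,\mathcal E(g)\le2(1+K)\,Q_t(\Phi)\le(1+K)\,\Delta_S(t).$$

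Take expectations and apply Theorem 3, with $\omega(t)/\beta\le1/M$. ∎

## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.
- R. Andreeva, B. Dupuis, R. Sarkar, T. Birdal and U. Şimşekli. Topological generalization bounds for discrete-time stochastic optimization algorithms. *NeurIPS*, 2024.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.
- Z. Ben-Haim and Y. C. Eldar. A lower bound on the Bayesian MSE based on the optimal bias function. *IEEE Transactions on Information Theory*, 2009.
- T. Birdal, A. Lou, L. Guibas and U. Şimşekli. Intrinsic dimension, persistent homology and generalization in neural networks. *NeurIPS*, 2021.
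- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.
- L. F. Cugliandolo, D. S. Dean and J. Kurchan. Fluctuation-dissipation theorems and entropy production in relaxational systems. *Physical Review Letters*, 1997.
- B. Dupuis, G. Deligiannidis and U. Şimşekli. Generalization bounds with data-dependent fractal dimensions. *ICML*, 2023.
- B. Dupuis, P. Viallard, G. Deligiannidis and U. Şimşekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. *Journal of Machine Learning Research*, 2024.
- B. Efron. The estimation of prediction error: covariance penalties and cross-validation. *Journal of the American Statistical Association*, 2004.
- L. Hodgkinson, U. Şimşekli, R. Khanna and M. Mahoney. Generalization bounds using lower tail exponents in stochastic optimizers. *ICML*, 2022.
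- B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Annales de la Faculté des Sciences de Toulouse*, 2023.
- R. Kubo. The fluctuation-dissipation theorem. *Reports on Progress in Physics*, 1966.
- M. W. Meckes. Magnitude, diversity, capacities, and dimensions of metric spaces. *Potential Analysis*, 2015.
- A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 2006.
- U. Şimşekli, O. Sener, G. Deligiannidis and M. A. Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. *NeurIPS*, 2020.
- C. B. Tan, I. García-Redondo, Q. Wang, M. M. Bronstein and A. Monod. On the limitations of fractal dimension as a measure of generalization. arXiv:2406.02234, 2024.
- M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal and U. Şimşekli. Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775, 2025.
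- M. Tuci, C. Korkmaz, U. Şimşekli and T. Birdal. Generalization at the edge of stability. arXiv:2604.19740, 2026.
- S. Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 2010.
- T. Y. Young and R. A. Westerberg. Error bounds for stochastic estimation of signal parameters. *IEEE Transactions on Information Theory*, 1971.
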